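# The Exact Price of Robustness to Adversarial Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum speeds up parameter estimation when the regressor is constant, but it can cause divergence when an adversary chooses the regressors. The higher order tuner of Gaudio et al. has an acceleration guarantee in the first case and a stability guarantee in the second, but for different gains. We ask how much speed survives when a single tuner must handle both cases. We consider linear tuners of any order, with any gain schedule and one gradient per sample. For every condition number we determine the exact Pareto frontier between the two convergence rates, and we attain it with a filtered gradient method. As a consequence, a stable tuner converges at most $\pi/(2\max_{0\le\psi\le\pi/2}\psi\cos\psi)=2.7995\ldots$ times as fast as normalized gradient descent, and this constant is sharp. Without excitation, we find the exact exponential rate of divergence forced by each accelerated $\mathcal O(1/k^2)$ guarantee. With $m$ gradients per sample, we determine the best stable rate for large condition numbers within a factor of $1.73$.

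## 1 Introduction

The momentum methods of Polyak (1964) and Nesterov (1983) are optimal in order on a fixed least squares problem. In adaptive control and online learning the regressor changes at every step, and momentum can then destabilize the estimate. Madden et al. (2021) make Polyak's method diverge by alternating two Hessians. Attia and Koren (2021) use switching Hessians to prove exponential instability of Nesterov's method.

Building on Morse (1992), Gaudio et al. (2021) proposed a higher order tuner for this situation, which Moreu and Annaswamy (2022) extended to convex losses. It is proved stable for all regressors and accelerated for constant regressors. In their notation, however, the stability theorems require $\gamma\beta<1/8$, while the accelerated rate requires $\gamma\beta=1/(1+\mu)$ with $\mu$ small. This gap could be due to the analysis, to the choice of a second order filter, or to a limitation of all such tuners.

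The closest earlier work concerns sector-bounded gradients. Lessard and Seiler (2020) show that gradient descent has the best certifiable worst-case rate among time-invariant methods; see also Wu et al. (2024). Ugrinovskii et al. (2022) optimize the local rate of the heavy ball method subject to the circle criterion. They show that Polyak's gains are admissible for condition numbers $\kappa<3+2\sqrt2$, and observe that the advantage over gradient descent diminishes as $\kappa$ grows. These results treat either one objective or one family of methods.

This paper determines the trade-off between the two objectives over all linear tuners. Table 1 lists some points on the resulting frontier.

**Table 1:** Exponential convergence rates as $\kappa\to\infty$, relative to optimally tuned normalized gradient descent, with one gradient per sample. The parameter $\psi$ is defined in Corollary 1.

| Algorithm | Constant regressor | Adversarial regressors |
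|---|---|---|
| Normalized gradient descent | $1$ | $1$ |
| Algorithm 1, $\psi=0.14$ | $1.21$ | $0.99$ |
| Algorithm 1, $\psi=0.6$ | $2.02$ | $0.71$ |
| **Algorithm 1, $\psi\uparrow0.8603\ldots$** | $\mathbf{2.7995\ldots}$ | **Stable** |
| Any faster linear tuner | $>2.7995\ldots$ | Unstable |

Our contributions are: (i) the exact frontier for every $\kappa$, with an algorithm that attains it, (ii) a sharp universal limit on the speed-up of stable tuners, (iii) the exact instability exponent of accelerated learning without excitation, and (iv) bounds for tuners that reuse each sample, including that of Gaudio et al.

## 2 Problem setting

We write $J=[-1,1]$ and $\mathbb D=\{|z|\le1\}$, and $\|q\|_F$ for the maximum of $|q|$ on a set $F$. The data are $y_k=\phi_k^T\theta^*$, where $\theta^*\in\mathbb R^N$ is unknown, $N\ge2$, and $\phi_k$ has one column per output. The parameter error is $\tilde\theta_k=\theta_k-\theta^*$. With $\mathcal N_k=1+\|\phi_k\|^2$, the normalized loss and its gradient are
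$$
\bar f_k(\theta)=\frac{\|\phi_k^T\theta-y_k\|^2}{2\mathcal N_k},\qquad \nabla\bar f_k(\theta)=H_k(\theta-\theta^*),\qquad H_k=\frac{\phi_k\phi_k^T}{\mathcal N_k}.
$$
Every symmetric matrix with $0\preceq H_k\prec I$ can occur. For $1<\kappa\le\infty$, we call a regressor *admissible* if $H_k\succeq I/\kappa$. The case $\kappa=\infty$ imposes no excitation and is the setting of Gaudio et al.

**Definition 1.** A *linear tuner with $m$ gradients per sample* evaluates $\nabla\bar f_k$ at $m$ successive points and then issues $\theta_{k+1}$. Each evaluation point and each estimate equals $\theta_0$ plus a linear combination of all gradients evaluated so far. The real coefficients are fixed in advance and may depend on $k$ and $\kappa$. The tuner is *stable* if $\theta\in\ell_\infty$ for every $\theta^*$ and every admissible regressor sequence.

This class includes momentum of any order, gain schedules, scheduled restarts, averaging and leakage toward $\theta_0$. The tuner of Gaudio et al., started with $\vartheta_0=\theta_0$, has $m=2$. Its heavy ball variant has $m=1$.

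By induction, $\tilde\theta_k=P_k(H_0,\dots,H_{k-1})\tilde\theta_0$, where $P_k$ is a polynomial of degree at most $m$ in each matrix. Put $p_k(h)=P_k(h,\dots,h)$, so that $p_k(0)=1$. The worst-case error ratios for adversarial and for constant regressors are
$$
A_k=\sup_{I/\kappa\preceq H_j\preceq I}\|P_k\|,\qquad B_k=\max_{1/\kappa\le h\le1}|p_k(h)|.
$$
By continuity, allowing the eigenvalue $1$ does not change these suprema. The corresponding rates are
$$
a=\liminf_{k\to\infty}\frac{-\log A_k}{k},\qquad b=\liminf_{k\to\infty}\frac{-\log B_k}{k}.
$$
A tuner with $a>0$ is stable. The next lemma is a partial converse.

**Lemma 1.** *A stable linear tuner has $\sup_kA_k<\infty$, and hence $a\ge0$.*

We use the variables
$$
\gamma=\frac{2\kappa}{\kappa+1},\qquad z_0=e^t=\frac{\kappa+1}{\kappa-1},\qquad Z_k=z_0(I-\gamma H_k),
$$
with $\gamma=2$ and $z_0=1$ when $\kappa=\infty$. The condition $I/\kappa\preceq H_k\preceq I$ becomes $\|Z_k\|\le1$. Normalized gradient descent with gain $\gamma$ has $a=b=t$. Define the polynomial $q_k$ by $q_k(z_0(1-\gamma h))=p_k(h)$. Then $q_k(z_0)=1$ and $\|q_k\|_J=B_k$.

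**Lemma 2.** *If $m=1$, then $\|q_k\|_{\mathbb D}\le A_k$.*

Although every $H_k$ is symmetric, a rotating regressor can therefore imitate a complex eigenvalue. This is a version of the familiar argument for the necessity of the circle criterion. Related planar constructions appear in Goujaud et al. (2025).

**Remark 1.** Our inequalities for worst-case ratios also hold when the coefficients depend continuously on past gradients. Indeed, letting $\tilde\theta_0\to0$ recovers the linear tuner whose coefficients are evaluated at zero. Scale-invariant rules such as line searches are not covered, nor are algorithms that store regressors.

## 3 An algorithm based on a filtered gradient method

By Lemma 2, a good tuner needs a polynomial that is small on $J$ and controlled on $\mathbb D$. We first solve a continuous version of this problem and then discretize the solution. Logarithmic potentials are a classical tool for such problems (Saff and Totik, 1997; Driscoll et al., 1998). The new ingredient is an explicit solution under both constraints.

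### 3.1 The extremal potential

For $0\le\eta\le1$, define
$$
b_\eta=\int_0^t\sqrt{\frac12+\frac12\sqrt{1+\frac{\eta^2}{\sinh^2w}}}\;dw,\qquad
\rho_\eta=\frac12\int_0^\eta\sqrt{\frac{\eta-s}{s(1-s^2)}}\;ds,\qquad a_\eta=b_\eta-\rho_\eta. \tag{1}
$$
These are continuous in $\eta$, with endpoint values
$$
a_0=b_0=t,\qquad b_1=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \rho_1=\log(1+\sqrt2).
$$
Thus $b_1$ is Polyak's rate. Let $\Gamma_\eta=\{z:|z|=1,\ |\operatorname{Im}z|\ge\eta\}$, a pair of arcs through $\pm i$.

**Lemma 3.** *For $0<\eta\le1$ there are a constant $C_\eta$ and a conjugation-invariant probability measure $\nu$ on $J\cup\Gamma_\eta$ such that*
$$
u_\eta(z)=C_\eta+\int\log|z-\zeta|\,d\nu(\zeta)
$$
*is continuous on $\mathbb C$ and has the following properties.*

1. *$u_\eta=0$ on $J$, $u_\eta=\rho_\eta$ on $\Gamma_\eta$, and $u_\eta\le\rho_\eta$ on $\mathbb D$.*
2. *$u_\eta(z_0)=b_\eta$, and $u_\eta(z)\le(1+o(1))\sqrt{2\eta|z-1|}$ as $z\to1$.*
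3. *On $J$, the measure $\nu$ has density $\chi(x)/\sqrt{1-x^2}$, where $\chi$ is continuous and positive and $\chi(1)=\sqrt\eta/\pi$.*

### 3.2 Discretization of the potential

Fix $n$. Starting at $1$, move along $J$ and place a zero each time a further $\nu$-mass of $1/n$ has been passed. Do the same along the upper arc, starting at one end, and add the conjugates of those zeros. Let $Q_n$ be the monic real polynomial with these zeros. Its degree is at most $n$. Write
$$
R_n(z)=\frac{Q_n(z)}{Q_n(z_0)}=\sum_{j=0}^nc_{n,j}z^j.
$$

**Lemma 4.** *For $1<\kappa\le\infty$, as $n\to\infty$,*
$$
\|R_n\|_J\le e^{-nb_\eta+o(n)},\qquad \sum_j|c_{n,j}|\le e^{-na_\eta+o(n)}.
$$

> **Algorithm 1** Filtered Gradient Tuner
>
> **Input:** initial estimate $\theta=\theta_0$, condition number $\kappa<\infty$, parameter $\eta\in(0,1]$.
>
> For epochs $n=1,2,\dots$:
> 1. Set $\vartheta\leftarrow\theta$ and $\bar\theta\leftarrow c_{n,0}\theta$.
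> 2. For $j=1,\dots,n$, receive the next sample $(\phi_k,y_k)$, set $\vartheta\leftarrow\vartheta-\gamma\nabla\bar f_k(\vartheta)$, and then set $\bar\theta\leftarrow\bar\theta+c_{n,j}z_0^j\,\vartheta$.
> 3. Set $\theta\leftarrow\bar\theta$.

The weights $c_{n,j}z_0^j$ sum to one, so this is a linear tuner with $m=1$. Recombining gradient iterates is the semi-iterative idea of Golub and Varga (1961). Barré et al. (2022) study such recombinations under an $\ell_1$ bound on the weights.

## 4 Stability and the frontier of convergence rates

This section states the main result. All proofs are in the appendix.

**Theorem 1.** *Let $m=1$ and $1<\kappa<\infty$.*

1. *For every linear tuner, every $k$ and every $\eta\in[0,1]$,*
$$
A_k\ge e^{-ka_\eta}\qquad\text{or}\qquad B_k\ge e^{-kb_\eta}.
$$
2. *Algorithm 1 has $a\ge a_\eta$ and $b\ge b_\eta$. For $\eta=0$, the same holds for normalized gradient descent.*
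3. *The function $a_\eta$ is strictly decreasing and $b_\eta$ is strictly increasing. Every linear tuner satisfies both $a\le a_\eta$ and $b\le b_\eta$ for some $\eta$.*

*Hence $\{(a_\eta,b_\eta):0\le\eta\le1\}$ is exactly the Pareto frontier of linear tuners.*

The adversary in part 1 needs only two dimensions, while part 2 holds in every dimension.

**Corollary 1.** *For $0<\psi<\pi/2$, put $\eta=2t\sin\psi/\cos^2\psi$. Whenever $\eta\le1$,*
$$
\frac{a_\eta}{t}\le\frac{1-\psi\tan\psi}{\cos\psi},\qquad
\frac{b_\eta}{t}\le\frac{1+(\pi/2-\psi)\tan\psi}{\cos\psi}. \tag{2}
$$
*For fixed $\psi$, both become equalities in the limit $\kappa\to\infty$. Consequently, for every $1<\kappa<\infty$, every stable linear tuner with $m=1$ satisfies*
$$
b\le c_*\log\frac{\kappa+1}{\kappa-1},\qquad c_*=\frac{\pi}{2\max_{0\le\psi\le\pi/2}\psi\cos\psi}=2.7995\ldots,
$$
*and no smaller constant has this property.*

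**Corollary 2.** *Let $m=1$. If $\kappa<3+2\sqrt2$, a stable linear tuner attains Polyak's rate. If $3+2\sqrt2<\kappa<\infty$, none does. In that case the supremum of $b$ over stable linear tuners is $b_\eta$ at the unique root of $a_\eta=0$.*

**Remark 2.** The first assertion of Corollary 2 also follows from the circle criterion analysis of Ugrinovskii et al. (2022). The second shows that their threshold cannot be improved by a higher order or by time-varying gains. Moreover, any gradient in the sector $[1/\kappa,1]$ equals $H(\theta-\theta^*)$ for some $I/\kappa\preceq H\preceq I$. Algorithm 1 with $a_\eta>0$ therefore converges globally on their class of non-convex objectives.

## 5 Accelerated learning and the reuse of samples

### 5.1 Regressors without excitation

When $\kappa=\infty$, performance is measured by the loss. The worst value of $\bar f(\theta_k)/\|\tilde\theta_0\|^2$ over constant regressors is
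$$
E_k=\tfrac12\max_{0\le h\le1}h\,p_k(h)^2.
$$
For $m=1$, its smallest possible value is $1/(2(2k+1)^2)\sim1/(8k^2)$ (Nemirovsky, 1992). The next theorem identifies $\eta$ as the fraction of this optimum that a tuner achieves, and $\rho_\eta$ as the price.

**Theorem 2.** *Let $m=1$, $\kappa=\infty$ and $0<\eta\le1$. Among linear tuners with*
$$
\limsup_{k\to\infty}k^2E_k\le\frac1{8\eta},
$$
*the minimum of $\limsup_k k^{-1}\log A_k$ is exactly $\rho_\eta$.*

In particular, the optimal constant forces error growth of $(1+\sqrt2)^{k-o(k)}$ along a subsequence.

### 5.2 Several gradients per sample

Lemma 2 does not apply when a tuner takes an extra gradient on the same sample. The following bound holds even if the adversary only rescales one fixed regressor.

**Theorem 3.** *Let $m\ge1$ and $1<\kappa<\infty$. For all $k$ and $0<\omega<1$, every linear tuner satisfies*
$$
A_k^{\omega}B_k^{1-\omega}\ge\exp\left(-\frac{2m^2k}{\kappa-1}\cot\frac{\pi\omega}{4}\right). \tag{3}
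$$
*For fixed $m$ and $\kappa\to\infty$, the supremum $b^*$ of $b$ over stable linear tuners satisfies*
$$
(c_*-o(1))\,\frac{2m^2}{\kappa}\le b^*\le(2+2\sqrt2)\,\frac{2m^2}{\kappa-1}.
$$
*The upper bound holds for all $m$ and $\kappa$.*

**Corollary 3.** *For $\kappa=\infty$ and $k\ge1$, every linear tuner satisfies*
$$
E_k\ge\frac{1}{302\,m^2k\,(1+\log A_k)}.
$$
*In particular, every stable linear tuner has $E_k=\Omega(1/k)$.*

**Remark 3.** The gap between the two gain ranges of Gaudio et al. is thus intrinsic. For fixed $m$, a guarantee of loss $\epsilon$ after $\tilde{\mathcal O}(1/\sqrt\epsilon)$ samples forces $A_k\ge\exp(\tilde\Omega(1/\sqrt\epsilon))$. We leave open the exact constant for $m\ge2$, and the frontier when the gains must be time-invariant.

# Appendix

**Organization of the appendix.** Appendix A recalls standard facts and proves Lemmas 1 and 2. Appendix B constructs the potential and proves the results of Sections 3 and 4. Appendix C proves the results of Section 5.

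## A Preliminaries

### A.1 Standard facts

We use the maximum principle and the Riesz decomposition for subharmonic functions, together with the following facts (Ransford, 1995; Boas, 1954).

* **Removable points.** A subharmonic function that is bounded above near an isolated point, possibly $\infty$, extends subharmonically across it.
* **Bernstein's inequality.** If $g$ is entire, of exponential type at most $\tau$, and bounded on $\mathbb R$, then $\sup_{\mathbb R}|g'|\le\tau\sup_{\mathbb R}|g|$. This covers trigonometric polynomials of degree $\tau$.
* **Two constants in a half-disc.** Let $\Psi$ be analytic on a closed half-disc of radius $r$, with $|\Psi|\le A$ throughout and $|\Psi|\le B\le A$ on the diameter. Then $|\Psi|\le A^\omega B^{1-\omega}$ within distance $r\tan(\pi\omega/4)$ of the center, for $0<\omega<1$.

### A.2 Proof of Lemma 1

Let $X=\{H:I/\kappa\preceq H\prec I\}$. The product space $X^{\mathbb N}$ is completely metrizable. By stability, it is the union over $M\in\mathbb N$ of the closed sets $\{\sup_k\|P_k\|\le M\}$. By Baire's theorem, one of these contains $U\times X\times X\times\cdots$, where $U\subset X^n$ is a Euclidean ball.

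Fix $k$ and $H_n,H_{n+1},\dots$. Then $P_k$ is a matrix polynomial of degree at most $mn$ in the entries of $H_0,\dots,H_{n-1}$. On the finite-dimensional space of such polynomials, the supremum norms over $U$ and over $X^n$ are equivalent. Hence $A_k\le CM$, with $C$ independent of $k$. ∎

### A.3 Proof of Lemma 2

Fix $z$ with $|z|=1$. Identify a coordinate plane with $\mathbb C$ and take $\tilde\theta_0=1$. Suppose that the evaluation point for sample $j$ has error $x_j=|x_j|e^{i\alpha_j}$ in this plane. Choose
$$
Z_jv=ze^{2i\alpha_j}\,\bar v
$$
on the plane, and $Z_j=I$ on its orthogonal complement. This is a symmetric reflection, and $Z_jx_j=zx_j$.

The returned gradient is therefore $hx_j$, where $z=z_0(1-\gamma h)$. By induction, the errors stay in the plane and obey the tuner's scalar recursion with this complex value of $h$. Thus $\tilde\theta_k=q_k(z)$, so $|q_k(z)|\le A_k$. The maximum modulus principle extends the bound to $\mathbb D$. ∎

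## B Proofs for the frontier

### B.1 Proof of Lemma 3

**A conformal map.** Let $\Omega$ be the open first quadrant with $\Gamma_\eta$ removed. The map $W=(z-1/z)/2$ sends $\Omega$ conformally onto the upper half-plane slit along $i[\eta,\infty)$. Moreover, $\operatorname{Re}W>0$ exactly when $|z|>1$.

The map $v\mapsto\eta/\sinh2v$ sends the half-strip $\{\operatorname{Re}v>0,\ -\pi/2<\operatorname{Im}v<0\}$ conformally onto the same slit half-plane. We can therefore define analytic functions $v$ and $S$ on $\Omega$ by
$$
\sinh2v=\eta/W,\qquad S=\cosh v.
$$
They satisfy
$$
\operatorname{Re}S>0>\operatorname{Im}S,\qquad 4S^2(S^2-1)=\eta^2/W^2. \tag{4}
$$
The boundary values are as follows.

| Boundary part | $v$ | $S$ |
|---|---|---|
| $(1,\infty)$ | positive | in $(1,\infty)$ |
| $(0,1)$ | $\operatorname{Im}v=-\pi/2$ | purely imaginary |
| $(i,i\infty)$ and the outer side of $\Gamma_\eta$ | $-iy$, with $0<y\le\pi/4$ | in $[1/\sqrt2,1)$ |
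| $(0,i)$ and the inner side of $\Gamma_\eta$ | $-iy$, with $\pi/4\le y<\pi/2$ | in $(0,1/\sqrt2]$ |

The value $1/\sqrt2$ occurs only at the tip $e^{i\arcsin\eta}$. From this correspondence and (4),
$$
S=1+O(|z|^{-2})\ \text{ at }\infty,\qquad |S|\sim\eta|z|\ \text{ at }0,\qquad |S|\sim\sqrt{\frac{\eta}{2|z-1|}}\ \text{ at }1. \tag{5}
$$

**Values of the potential.** On the simply connected domain $\Omega$, put
$$
u(z)=\operatorname{Re}\int_1^zS(\zeta)\,\frac{d\zeta}{\zeta}.
$$
In the coordinates $z=e^{\xi+i\alpha}$, we have $\partial_\xi u=\operatorname{Re}S>0$ and $\partial_\alpha u=-\operatorname{Im}S>0$.

By the table, $u=0$ on $[0,1]$ and $u$ is constant on each side of the arc. The two constants agree, because the two sides meet at the tip. Thus $u$ is continuous on the closed quadrant.

For $z=e^{i\alpha}$ with $0<\alpha<\arcsin\eta$, equation (4) gives $\operatorname{Re}(S^2)=1/2$ and $|S|^2=\eta/(2\sin\alpha)$. Hence
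$$
(\operatorname{Im}S)^2=\frac14\left(\frac{\eta}{\sin\alpha}-1\right).
$$
Integrating in $\alpha$ and substituting $s=\sin\alpha$ shows that the constant on the arc is $\rho_\eta$. Monotonicity in $\xi$ and $\alpha$ now gives $u\ge0$ everywhere and $u\le\rho_\eta$ for $|z|\le1$.

On $(1,\infty)$ we have $W=\sinh\xi$, so (4) gives $u(e^t)=b_\eta$. The bound near $1$ follows by integrating (5).

**Subharmonicity.** Extend $u$ to $\mathbb C$ by even reflection in both axes. Since $S$ is real on $(1,\infty)$ and on the imaginary axis, Schwarz reflection makes $u$ harmonic off $J\cup\Gamma_\eta$. At points of $J$, the sub-mean inequality holds because $u\ge0$ and $u|_J=0$.

Consider a point of $\Gamma_\eta$ other than a tip or $\pm i$. The inner and outer pieces of $u$ each extend harmonically across the arc, where they agree. By the table, the outer piece has the strictly larger radial derivative. Thus $u$ is locally the maximum of two harmonic functions. The finitely many remaining points are removable, so $u$ is subharmonic on $\mathbb C$.

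**The measure.** Let $\nu=\Delta u/(2\pi)$, which has no atoms because $u$ is finite. The difference $u-\int\log|\cdot-\zeta|\,d\nu(\zeta)$ is harmonic on $\mathbb C$ with at most logarithmic growth, so it is constant. Since $u=\log|z|+O(1)$ at infinity, $\nu$ has mass one.

The density of $\nu$ on $(0,1)$ is $1/\pi$ times the upward normal derivative of $u$, namely $|S(x)|/(\pi x)$. Property 3 now follows from (5) and evenness. ∎

### B.2 Proof of Lemma 4

Let $M=n\nu(J)$. For $0\le s\le M$, define $x(s)$ by $\nu([x(s),1])=s/n$. The zeros of $Q_n$ on $J$ are $x(1),\dots,x(\lfloor M\rfloor)$.

Suppose that a function $f$ on the arcs has supremum and total variation $O(1)$. Comparing each zero with its cell of mass $1/n$ gives
$$
\sum_{\zeta_j\in\Gamma_\eta}f(\zeta_j)=n\int_{\Gamma_\eta}f\,d\nu+O(1). \tag{6}
$$
On $J$, the function $\log(z_0-x(s))$ increases with $s$. Its value at $j$ is therefore at least its integral over $[j-1,j]$. Together with (6), this gives
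$$
\log Q_n(z_0)\ge n(b_\eta-C_\eta)-O(1).
$$

The zero-counting measures divided by $n$ converge weakly to $\nu$. If $z_n\to z$, then
$$
\limsup_n n^{-1}\log|Q_n(z_n)|\le u_\eta(z)-C_\eta.
$$
To see this, replace the logarithmic kernel by its continuous truncation $\max\{\log|z-\zeta|,-L\}$, pass to the limit, and let $L\to\infty$.

Apply this bound along convergent subsequences of maximizers on $J$ and on $\mathbb D$. We obtain
$$
\|R_n\|_J\le e^{-nb_\eta+o(n)},\qquad \|R_n\|_{\mathbb D}\le e^{n(\rho_\eta-b_\eta)+o(n)}.
$$
Finally, Cauchy's estimate gives $\sum_j|c_{n,j}|\le(n+1)\|R_n\|_{\mathbb D}$. ∎

### B.3 Proof of Theorem 1

**Part 1.** Let $0<\eta\le1$, and let $q$ have degree at most $k$. The function $\log|q|-ku_\eta$ is subharmonic off $J\cup\Gamma_\eta$ and bounded above at infinity. The maximum principle gives
$$
\log|q(z)|\le ku_\eta(z)+\max\{\log\|q\|_J,\ \log\|q\|_{\mathbb D}-k\rho_\eta\}. \tag{7}
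$$
Taking $q=q_k$ and $z=z_0$, and applying Lemma 2, proves the claim.

Stronger statements hold at the endpoints. The maximum principle for $q_k(z)/z^k$ outside $\mathbb D$ gives $A_k\ge e^{-kt}$, which covers $\eta=0$. For $\eta=1$, the set $\Gamma_1=\{\pm i\}$ is removable, so
$$
|q(z)|\le e^{ku_1(z)}\|q\|_J. \tag{8}
$$
In particular, $B_k\ge e^{-kb_1}$.

**Part 2.** Let $Z_{(1)},\dots,Z_{(n)}$ be the matrices of epoch $n$. A gradient step multiplies $\vartheta-\theta^*$ by $Z_{(j)}/z_0$. The epoch therefore multiplies the parameter error by
$$
\sum_{j=0}^nc_{n,j}\,Z_{(j)}\cdots Z_{(1)}.
$$
For arbitrary admissible regressors, this matrix has norm at most $\sum_j|c_{n,j}|$. For a constant regressor it equals $R_n(Z)$, whose norm is at most $\|R_n\|_J$.

Multiply the bounds of Lemma 4 over the completed epochs. At time $k$, the unfinished epoch contains only $O(\sqrt k)$ samples. Hence $A_k\le e^{-ka_\eta+o(k)}$ and $B_k\le e^{-kb_\eta+o(k)}$.

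**Part 3.** By (1), both $b_\eta$ and $\rho_\eta$ are strictly increasing. Let $0<\eta<\eta'$. The function $u_{\eta'}-u_\eta$ is bounded and subharmonic on the connected complement of $J\cup\Gamma_\eta$. It vanishes on $J$ and is at most $\rho_{\eta'}-\rho_\eta$ on $\Gamma_\eta$. The strong maximum principle at $z_0$ gives
$$
b_{\eta'}-b_\eta<\rho_{\eta'}-\rho_\eta,
$$
which says that $a_{\eta'}<a_\eta$. Continuity extends strict monotonicity to $[0,1]$.

For a given tuner, the sets $\{\eta:a\le a_\eta\}$ and $\{\eta:b\le b_\eta\}$ are closed. By Part 1 they cover $[0,1]$, the first contains $0$, and the second contains $1$. Since $[0,1]$ is connected, they intersect. ∎

### B.4 Proofs of Corollaries 1 and 2

Replacing $\sinh w$ by $w$ in (1) increases the integrand of $b_\eta$. Under the substitution $w=\eta\cos^2\alpha/(2\sin\alpha)$, the new integrand equals $\sec\alpha$, and $w=t$ corresponds to $\alpha=\psi$. Integration by parts gives
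$$
b_\eta\le t\sec\psi+\frac\eta2\left(\frac\pi2-\psi\right).
$$
Replacing $1-s^2$ by $1$ in (1) gives $\rho_\eta\ge\pi\eta/4$. These two bounds yield (2). For fixed $\psi$, both replacements have relative error $o(1)$ as $t\to0$, which proves the limiting equalities.

Let $\psi_*=0.8603\ldots$ solve $\psi_*\tan\psi_*=1$. It is the maximizer of $\psi\cos\psi$. For a stable tuner, Lemma 1 and Theorem 1 give an $\eta$ with $a_\eta\ge0$ and $b\le b_\eta$. If $\eta=0$, then $b\le t$. Otherwise (2) forces $\psi\le\psi_*$.

The upper bound on $b_\eta/t$ is an integral that increases with $\eta$, and hence with $\psi$. At $\psi_*$ it equals $\pi/(2\psi_*\cos\psi_*)=c_*$. This proves $b\le c_*t$.

Conversely, for fixed $\psi<\psi_*$ and large $\kappa$, we have $a_\eta>0$, so Algorithm 1 is stable. Letting $\kappa\to\infty$ and then $\psi\uparrow\psi_*$ proves sharpness.

For Corollary 2, the endpoint values in Section 3.1 show that $a_1$ has the sign of $3+2\sqrt2-\kappa$. The assertions follow from Theorem 1 and Lemma 1. ∎

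## C Proofs for accelerated learning and the reuse of samples

### C.1 Proof of Theorem 2

Here $z=1-2h$, so $4E_k=\max_{x\in J}(1-x)q_k(x)^2$.

**Lower bound.** Suppose that a tuner meets the loss guarantee and has $\limsup_k k^{-1}\log A_k<\rho_\eta$. Choose $0<\eta'<\eta''<\eta$ such that this upper limit is below $\rho_{\eta'}$. For large $k$, we have $4E_k\le1/(2\eta''k^2)$.

Apply (7), with parameter $\eta'$, to the polynomial $(1-z)q_k(z)^2$. By Lemma 2, the disc term contributes at most $2A_k^2e^{-(2k+1)\rho_{\eta'}}$, which is exponentially small. Thus, for large $k$,
$$
|1-z|\,|q_k(z)|^2\le\frac{e^{(2k+1)u_{\eta'}(z)}}{2\eta''k^2}.
$$
Put $g_k(\zeta)=\zeta\,q_k(1-\zeta^2/(2k^2))$. By Lemma 3, locally uniformly in $\zeta$,
$$
|g_k(\zeta)|\le\frac{\exp\big((1+o(1))\sqrt{\eta'}\,|\zeta|\big)}{\sqrt{\eta''}}.
$$
Moreover, $|g_k|\le1/\sqrt{\eta''}$ on $[-2k,2k]$, and $g_k'(0)=1$.

By Montel's theorem, a subsequence converges to an entire function $g$. It has exponential type at most $\sqrt{\eta'}$, is bounded by $1/\sqrt{\eta''}$ on $\mathbb R$, and satisfies $g'(0)=1$. Bernstein's inequality gives $1\le\sqrt{\eta'/\eta''}$, a contradiction.

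**Upper bound.** We first prove two estimates for $R_n$. Below, $C$ denotes constants that depend only on $\eta$. Use $x(s)$ and $M$ from B.2, and write $x(s)=\cos\alpha(s)$. By property 3 of Lemma 3, $\alpha'(s)$ lies between two positive multiples of $1/n$. Therefore
$$
\frac{s^2}{Cn^2}\le1-x(s)\le\frac{Cs^2}{n^2},\qquad |x(s)-x(\sigma)|\ge\frac{(s-\sigma)^2}{Cn^2}. \tag{9}
$$
The same property gives $2n^2(1-x(j))\to\pi^2j^2/\eta$ for each fixed $j$.

Factor $R_n$ over its zeros. At $z=1-\zeta^2/(2n^2)$ with $\zeta$ bounded, the zeros on the arcs contribute a total factor $1+O(1/n)$. Dominated convergence in the remaining product gives, locally uniformly,
$$
R_n\!\left(1-\frac{\zeta^2}{2n^2}\right)\longrightarrow\prod_{j\ge1}\left(1-\frac{\eta\zeta^2}{\pi^2j^2}\right)=\frac{\sin(\sqrt\eta\,\zeta)}{\sqrt\eta\,\zeta}. \tag{10}
$$

Next fix $x=x(\sigma)<1$, and put $G(s)=\log\big(|x-x(s)|/(1-x(s))\big)$. Since $u_\eta(x)=u_\eta(1)=0$, equation (6) gives, uniformly in $x$,
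$$
\log|R_n(x)|=\sum_{j=1}^{\lfloor M\rfloor}G(j)-\int_0^MG(s)\,ds+O(1).
$$
The function $G$ decreases on $(0,\sigma)$, and it is increasing and negative on $(\sigma,M]$. Hence $G(j)\le\int_{j-1}^jG$ for $j\le\sigma$, and $G(j)\le\int_j^{\min(j+1,M)}G$ for $j>\sigma$.

After cancellation, only the integral of $-G$ over the cell containing $\sigma$ remains. On that cell, (9) gives
$$
-G(s)\le2\log(1+\sigma)-2\log|s-\sigma|+O(1).
$$
Consequently
$$
|R_n(x)|\le C(1+\sigma)^2\le C'\big(1+n^2(1-x)\big)\qquad(x\in J). \tag{11}
$$

We now multiply by a damping factor of low degree, as is done for sharp Markov inequalities (Kalmykov et al., 2014). Fix $\varepsilon>0$, let $d=\lceil\varepsilon n\rceil$, and define
$$
D(\cos\alpha)=\left(\frac{\sin((2d+1)\alpha/2)}{(2d+1)\sin(\alpha/2)}\right)^4.
$$
This polynomial has degree $4d$, with $D(1)=1$ and $0\le D(x)\le\min\{1,d^{-4}(1-x)^{-2}\}$ on $J$. By (8), $\|D\|_{\mathbb D}\le(1+\sqrt2)^{4d}$.

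Let $q=R_nD$ and $x=1-\zeta^2/(2n^2)$, with $0\le\zeta\le2n$. By (11),
$$
\zeta|q(x)|\le\frac{C(1+\zeta^2)}{\varepsilon^4\zeta^3},
$$
which is at most $1$ for $\zeta\ge\zeta_0(\varepsilon)$. For $\zeta\le\zeta_0(\varepsilon)$, equation (10) gives $\zeta|q(x)|\le\eta^{-1/2}+o(1)$. Hence
$$
\frac14\max_{x\in J}(1-x)q(x)^2\le\frac{1+o(1)}{8\eta n^2}.
$$
By Lemma 4 and Cauchy's estimate, the coefficients of $q$ have $\ell_1$ norm at most $\exp(n(\rho_\eta+4\varepsilon)+o(n))$.

Given $k$, take the largest $n$ with $n+4d\le k$, and let $\varepsilon\to0$ sufficiently slowly as $k\to\infty$. Write $q=\sum_jc_jz^j$. Run $\vartheta_{j+1}=\vartheta_j-2\nabla\bar f_j(\vartheta_j)$ from $\vartheta_0=\theta_0$, and output $\theta_k=\sum_jc_j\vartheta_j$. As in B.3, this linear tuner has $q_k=q$ and $A_k\le\sum_j|c_j|$. It meets both required bounds. ∎

### C.2 An interpolation inequality

**Lemma 5.** *Let $F(w)=\sum_jf_jw^j/j!$ with $|f_j|\le A\tau^j$. Suppose that $|F|\le B\le A$ on $[0,\infty)$. Then, for $0<\omega<1$ and $w\in\mathbb C$,*
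$$
|F(w)|\le A^\omega B^{1-\omega}\exp\big(\tau|w|\cot(\pi\omega/4)\big).
$$

*Proof.* Rescale so that $\tau=1$. For $|\zeta|<1$, the function $\Psi(\zeta)=\sum_jf_j\zeta^j$ satisfies $|\Psi|\le A/(1-|\zeta|)$. For $0<\zeta<1$, termwise integration gives
$$
\Psi(\zeta)=\zeta^{-1}\int_0^\infty F(w)e^{-w/\zeta}\,dw.
$$
By analytic continuation, this holds throughout the right half of the unit disc. There it gives $|\Psi|\le B|\zeta|/\operatorname{Re}\zeta$.

Take a small $\varepsilon>0$. On the disc $|\zeta-\varepsilon|\le1-2\varepsilon$, we have $|\Psi|\le A/\varepsilon$. On the right half of that disc, we have $|\Psi|\le B/\varepsilon$. Apply the two-constants bound to the left half. With $r=\tan(\pi\omega/4)-3\varepsilon$, it yields $|\Psi|\le A^\omega B^{1-\omega}/\varepsilon$ for $|\zeta|\le r$.

Cauchy's estimates for the $f_j$ now give
$$
|F(w)|\le\varepsilon^{-1}A^\omega B^{1-\omega}e^{|w|/r}.
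$$
The function $F^n$ satisfies the hypotheses with $(A^n,B^n,n)$ in place of $(A,B,\tau)$. Apply the last bound to $F^n$ and take $n$th roots. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

### C.3 Proof of Theorem 3

Take $Z_j=(\cos\xi_j)I$. Then $P_k$ is a scalar trigonometric polynomial in $\xi_0,\dots,\xi_{k-1}$, bounded by $A_k$. It is even and of degree at most $m$ in each variable.

By Bernstein's inequality, each partial derivative of total order $l$ is at most $m^lA_k$ in modulus. At the origin, those of odd order in any variable vanish.

Set every $\xi_j=\sqrt{2w}$, and let $F(w)=q_k(\cos\sqrt{2w})$. The Taylor coefficients of $F$ are dominated by those of $A_k\cosh^k(m\sqrt{2w})$. Since $2^j/(2j)!\le1/j!$, they are also dominated by those of $A_ke^{m^2kw}$. Moreover, $|F|\le B_k$ on $[0,\infty)$.

At $w=-\frac12(\operatorname{arcosh}z_0)^2$, we have $F(w)=1$ and $|w|\le z_0-1=2/(\kappa-1)$. Lemma 5 with $\tau=m^2k$ now gives (3). Taking $\omega=1/2$ and using $a\ge0$ gives the upper bound on $b^*$, since $\cot(\pi/8)=1+\sqrt2$.

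For the lower bound, let $T_m$ be the Chebyshev polynomial. Replace each gradient step of Algorithm 1 by the $m$ Chebyshev steps on the same sample that multiply the error by $T_m(Z_k)/T_m(z_0)$. Replace $z_0$ by $T_m(z_0)$ in the weights and in the normalization of $R_n$.

Since $T_m(Z_k)$ is a symmetric contraction, the proof of Theorem 1, Part 2 applies with $t$ replaced by $\log T_m(z_0)\sim2m^2/\kappa$. The sharpness argument of B.4 finishes the proof. ∎

### C.4 Proof of Corollary 3

Since $p_k(0)=1$, we have $A_k\ge1$ and $E_k>0$. Put $\ell=1+\log A_k$. The claim is immediate if $E_k\ge1/(4e^2)$.

Otherwise, let $\kappa'=1/(2e^2E_k)>2$. The definition of $E_k$ gives $|p_k|\le1/e$ on $[1/\kappa',1]$. Apply (3) to the regressors admissible for $\kappa'$, with $\omega=1/(2\ell)$. The logarithm of its left side is at most $\omega(\ell-1)-(1-\omega)=-1/2$. Using $\cot x\le1/x$ and $\kappa'-1\ge\kappa'/2$, we obtain
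$$
\frac12\le\frac{4m^2k}{\kappa'}\cdot\frac{8\ell}{\pi}=\frac{64e^2}{\pi}\,m^2k\,\ell\,E_k.
$$
Since $128e^2/\pi<302$, the stated inequality follows. Lemma 1 gives the assertion for stable tuners. ∎
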